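\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\sm}{\mathsf m}
\newcommand{\sT}{\mathsf T}
\newcommand{\sM}{\mathsf M}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\eps}{\varepsilon}

\title{Learning single-index models faster than the statistical query bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to learn single-index and multi-index models with spherically symmetric inputs. If the signal lies in the harmonics of degree $\ell$, known estimators use $d^{\ell/2}$ samples and at least $d^{\ell}$ operations. The second figure matches a statistical query bound and has been regarded as optimal. We show that it is not optimal for any $\ell\geq3$. Our estimator uses the same number of samples up to a constant and is polynomially faster. When $4$ divides $\ell$, it needs $d^{25\ell/32+o(1)}$ operations. This disproves the sample-runtime conjecture of Joshi, Koubbi, Misiakiewicz and Srebro, and answers their question about odd degrees. We then examine what remains of the trade-off between samples and time. For multi-index models it holds against all classical algorithms, assuming a quantitative hardness of sparse parities. With quantum access to the stored samples it disappears, up to a fixed power of $d$.
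\end{abstract}

\tableofcontents

\section{Introduction}

In a single-index model (SIM), the label $y$ sees the input $x\in\R^d$ through one unknown direction $w_*$. These models are a standard test case for the limits of efficient learning. For Gaussian inputs, Damian et al.~\cite{DPLB} identified an integer $k$, the generative exponent, such that $d^{k/2}$ samples suffice when $k\geq2$. They also showed that statistical query (SQ) algorithms and low-degree polynomials need this many. Their estimator runs in time nearly linear in the size of the data set, so saving samples and saving time are the same goal.

Joshi, Koubbi, Misiakiewicz and Srebro~\cite{JKMS} extended this theory to all spherically symmetric inputs, and found that the two goals seem to come apart. They assign to each harmonic degree $\ell$ a signal strength $\|\xi_{d,\ell}\|_{L^2}\leq1$ and two quantities,
\begin{equation}\label{eq:MQ}
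\sM_\ell=\frac{d^{\ell/2}}{\|\xi_{d,\ell}\|_{L^2}^2},\qquad\qquad
\sQ_\ell=\frac{d^{\ell}}{\|\xi_{d,\ell}\|_{L^2}^2}.
\end{equation}
The low-degree sample threshold for detection is $\min_\ell\sM_\ell$. An SQ algorithm with $q$ queries of tolerance $\tau$ needs $q/\tau^2\gtrsim\min_\ell\sQ_\ell$. Since one query takes about $1/\tau^2$ samples to answer, they read the second bound, heuristically, as a bound on runtime. For $\ell\geq3$, online SGD attains $\sQ_\ell$, and tensor unfolding comes within a factor $\widetilde O(\sqrt d)$ of it with only $\widetilde O(\sM_\ell)$ samples.

On this reading, normalizing Gaussian inputs raises the optimal runtime from $d^{k/2+1}$ to $d^k$. Moreover, the two minima may be attained at different degrees. For a model with $\min\sM_\ell\asymp d^{k/2}$ and $\min\sQ_\ell\asymp d^{4k/5}$, it is conjectured in \cite[Appendix A.1]{JKMS} that no algorithm attains both. Latourelle-Vigeant and Misiakiewicz~\cite{LM} have since built the same picture for multi-index models. This raises two questions:
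\begin{quote}
\textit{Is the query complexity really the time needed to learn these models? And must a learner choose between saving samples and saving time?}
\end{quote}
We answer the first question negatively. The heuristic charges one operation for each pair of a sample and a query. However, the queries needed for tensor unfolding can be arranged as the entries of a matrix that has rank one for each sample. Answering all of them is then one matrix product, which costs polynomially less than the number of pairs. The answer to the second question turns out to depend on the model of computation.

\subsection{Summary of main results}

\paragraph*{An estimator below the query complexity.}
For each $\ell\geq3$ we give an estimator that uses $\sm=O(\sM_\ell)$ samples, under the same condition on the link as in \cite{JKMS}. If $\sm=d^{\mu+o(1)}$, its runtime is
\begin{equation}\label{eq:intro}
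\sT\leq\sm\cdot d^{\,a+a^2/(4\mu)+o(1)},\qquad a=\lceil\ell/4\rceil .
\end{equation}
This is polynomially smaller than $\sQ_\ell$ for every $\ell\geq3$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:below}). As the signal weakens, the cost per sample approaches $d^{\lceil\ell/4\rceil}$, roughly the square root of the predicted $d^{\ell/2}$. The same estimator finds a hidden direction in a multi-index model. Table~\ref{tab} lists some exponents.

\begin{table}[t]
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
Degree $\ell$ & Samples & Query complexity & Runtime in \cite{JKMS,LM} & Runtime here\\
\hline
$3$ & $1.5$ & $3$ & $3.5$ & $8/3$\\
$4$ & $2$ & $4$ & $4$ & $3.125$\\
$20$ & $10$ & $20$ & $20$ & $15.625$\\
$4\mid\ell$ & $\ell/2$ & $\ell$ & $\ell$ & $25\ell/32$\\
\hline
\end{tabular}
\caption{Exponents of $d$ when $\|\xi_{d,\ell}\|_{L^2}\asymp1$. Both runtime columns refer to estimators with the sample exponent shown.}
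\label{tab}
\end{table}

\paragraph*{Consequences.}
Both \cite{JKMS} and \cite{LM} ask whether $O(\sM_\ell)$ samples and $O(\sQ_\ell)$ time can be had together for odd $\ell$. They can. Normalized Gaussian SIMs are learnable from $O(d^{k/2})$ samples in time $d^{25k/32+O(1)}$. Since $25/32<4/5$, the conjecture of \cite{JKMS} is false for every admissible $k\geq20$ (Corollary~\ref{cor:conj}).

\paragraph*{What remains of the trade-off.}
Suppose that noisy $k$-sparse parities need time $d^{ck}$ for some $c>1/2$. We give a multi-index model for which no classical algorithm is then optimal in both resources (Proposition~\ref{prop:trade}). On the other hand, a quantum computer with random access to $\sm=O(\sM_\ell)$ classical samples needs only $\widetilde O(\sm d^{7/2})$ time, whatever $\ell$ is (Proposition~\ref{prop:quantum}).

We do not prove that \eqref{eq:intro} is optimal. For single-index models, a classical trade-off with different exponents remains possible. Our estimator is not an SQ algorithm, and the SQ theorems of \cite{JKMS,LM} are unaffected.

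Section~\ref{sec:setting} fixes the setting, Section~\ref{sec:main} presents the estimator, and Section~\ref{sec:trade} treats the trade-offs. The proofs are in the appendices.

\subsection{Related work}

Tensor unfolding was introduced for tensor PCA in \cite{MR} and adapted to index models in \cite{JKMS,DLB,LM}. The statistical part of our estimator is a variant of theirs. Dudeja and Hsu~\cite{DH} showed that SQ bounds can overestimate the sample complexity of tensor PCA. Our concern is runtime.

Valiant~\cite{Val} used fast matrix multiplication to learn noisy sparse parities faster than exhaustive search; see also \cite{KKK}. This is the closest precedent. His algorithm looks for one large entry of a moment tensor, so it needs the signal to be sparse in a known basis. Here the signal is spread over all entries. Evaluating a polynomial at many points through a matrix product goes back to \cite{BK,NZ}, and spectral algorithms on implicitly represented tensors were developed in \cite{HSSS}.

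With the bounds of Le Gall and Urrutia~\cite{LU}, our exponent would be $0.813\,\ell$. This beats the query complexity but does not reach the conjecture. To cross $4\ell/5$ we use the recent proof by OpenAI that $\omega\leq9/4$~\cite{OAI}. The tensor inequalities in Lemmas~\ref{lem:super} and~\ref{lem:poly} are theirs. We combine them with unequal weights, in place of symmetrizing, to get a rectangular bound. We claim no priority for this adaptation. Appendix~\ref{app:mm} gives a complete proof from Strassen's duality theorem, so nothing below depends on \cite{OAI}.

Trade-offs between samples and time under hardness assumptions go back to \cite{DGR}. The embedding of parities into Gaussian space that we use is from \cite{KK}.

\section{Setting and definitions}\label{sec:setting}

We write $z=x/\|x\|_2$, and regard the radius $\|x\|_2$, if it is observed, as part of the label. For matrices, $\|\cdot\|$ is the operator norm. The orthogonal projection onto a subspace $W$ is $P_W$.

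\begin{definition}[Spherical index models]
A spherical model of index $s$ is a law of $(y,z)$ such that $z$ is uniform on $\mathbb S^{d-1}$, and the law of $y$ given $z$ depends only on $P_Wz$ for an unknown $s$-dimensional subspace $W$. A spherical SIM is the case $W=\R w_*$.
\end{definition}

\paragraph*{Harmonic signal.}
Let $\mathsf P_\ell$ be the projection of $L^2(\mathbb S^{d-1})$ onto the spherical harmonics of degree $\ell$. For a transformation $\cT$ of the label with values in $[-1,1]$, set
\[
\beta_\ell(\cT)=\big\|\mathsf P_\ell\,\E[\cT(y)\mid z]\big\|_{L^2}\leq1 .
\]
For a SIM, let $Q_\ell$ be the normalized Gegenbauer polynomial and $\xi_{d,\ell}(y)=\E[Q_\ell(\langle w_*,z\rangle)\mid y]$. Then $\beta_\ell(\cT)=|\E[\cT(y)\xi_{d,\ell}(y)]|$. To compare with \eqref{eq:MQ} we use the following rescaled form of \cite[Assumption 2]{JKMS}.

\begin{assumption}\label{ass:T}
There is a known transformation $\cT$ with values in $[-1,1]$ and $\beta_\ell(\cT)=\Omega(\|\xi_{d,\ell}\|_{L^2})$.
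\end{assumption}

\paragraph*{Runtime.}
We count arithmetic operations. A square root, a Gaussian draw and an evaluation of $\cT$ each count as one operation. Let $\omega(e_1,e_2,e_3)$ be the least exponent such that a $d^{e_1}\times d^{e_2}$ matrix and a $d^{e_2}\times d^{e_3}$ matrix can be multiplied in $d^{\omega(e_1,e_2,e_3)+o(1)}$ operations. This function is symmetric, nondecreasing, continuous and homogeneous of degree one, and it is at least $e_1+e_2$ \cite{LR,BCS}.

\begin{proposition}[Rectangular form of \cite{OAI}]\label{prop:mm}
For all $e_1,e_2,e_3>0$,
\[
\omega(e_1,e_2,e_3)\leq\frac{(e_1e_2+e_2e_3+e_3e_1)^2}{4e_1e_2e_3}.
\]
In particular, $\omega(\mu,a,a)\leq\mu+a+a^2/(4\mu)$.
\end{proposition}

\section{Learning spherical single-index models}\label{sec:main}

The estimator is built from harmonics that factor over the coordinates. Let $d_0=\lfloor d/\ell\rfloor$, and let $\Pi_1,\dots,\Pi_\ell:\R^d\to\R^{d_0}$ select disjoint blocks of coordinates. Put $z^{(j)}=\sqrt d\,\Pi_jz$ and, for an integer $1\leq I\leq\ell/2$,
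\[
u(z)=z^{(1)}\otimes\cdots\otimes z^{(I)},\qquad v(z)=z^{(I+1)}\otimes\cdots\otimes z^{(\ell)}.
\]
Each entry of $u(z)v(z)^\top$ is a multiple of a product of $\ell$ distinct coordinates, so it is a spherical harmonic of degree $\ell$.

For a matrix $B$ with $n$ rows, let $\mathsf{Pow}(B)$ be the unit vector proportional to $(BB^\top)^tg$, where $t=\lceil\log_2n\rceil$ and $g$ is a fresh standard Gaussian vector.

\paragraph*{Block unfolding.}
Take $I=\lfloor\ell/2\rfloor$. One \emph{run} uses two independent batches of $m$ samples.
\begin{enumerate}
\item Draw a Haar orthogonal matrix $O$ and replace every input $z_i$ by $Oz_i$.
\item Define, without forming them, the matrices
\begin{equation}\label{eq:M}
S_t=\frac1m\sum_{i\in\text{batch }t}\cT(y_i)\,u(z_i)v(z_i)^\top\quad(t=1,2),\qquad M=S_1S_2^\top .
\end{equation}
\item Reshape $\mathsf{Pow}(M)$ into a $d_0\times d_0^{I-1}$ matrix $H$, and return $O^\top\Pi_1^\top\mathsf{Pow}(H)$.
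\end{enumerate}
The estimator makes a constant number $R$ of independent runs, with outputs $h_1,\dots,h_R$, and returns $\hat w=\mathsf{Pow}([h_1,\dots,h_R])$. It uses $\sm=2Rm$ samples.

\begin{theorem}[Block unfolding]\label{thm:main}
Fix $\ell\geq3$, $s\geq1$, $\mu\geq\ell/2$ and $\eps>0$. There are constants $C$ and $R$ with the following property. Consider any sequence of spherical models of index $s$, any transformations $\cT$ with values in $[-1,1]$, and sample sizes
\[
\sm\geq C\,\frac{d^{\ell/2}}{\beta_\ell(\cT)^2},\qquad \sm=d^{\mu+o(1)}.
\]
Then $\|P_W\hat w\|_2\geq1-\eps$ with probability $1-o(1)$. With $a=\lceil\ell/4\rceil$ and $b=\lceil\ell/2\rceil-a$, the estimator can be computed in time
\[
\sT\leq d^{\,\omega(\mu,a,b)+o(1)}\leq\sm\cdot d^{\,a+a^2/(4\mu)+o(1)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:stat}. For $s=1$ the conclusion reads $|\langle\hat w,w_*\rangle|\geq1-\eps$. The sample size has no logarithmic factor, which matters in Section~\ref{sec:trade}.

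\begin{corollary}\label{cor:below}
Let $\ell\geq3$. A spherical SIM that satisfies Assumption~\ref{ass:T} and has $\sM_\ell=d^{\mu+o(1)}$ can be learned with
\[
\sm=O(\sM_\ell)\qquad\text{and}\qquad\sT\leq\sQ_\ell\cdot d^{-1/10+o(1)}.
\]
If $4$ divides $\ell$, then
\[
\sT\leq\sqrt{\sM_\ell\sQ_\ell}\cdot d^{\,\ell^2/(64\mu)+o(1)}\leq\frac{d^{25\ell/32+o(1)}}{\|\xi_{d,\ell}\|_{L^2}^2}.
\]
\end{corollary}

\begin{remark}
The algorithm behind Proposition~\ref{prop:mm} is only of asymptotic interest. For even $\ell\geq4$, Strassen's $2\times2$ recursion already saves a factor $d^{0.19b}$ over $\sQ_\ell$.
\end{remark}

\section{Revisiting the sample-runtime trade-offs}\label{sec:trade}

\paragraph*{Normalized inputs and the conjecture.}
Fix a Gaussian SIM with real labels, and let $G=\langle w_*,x\rangle$. Its generative exponent is the least $k\geq1$ with $\E[\mathrm{He}_k(G)\mid y]\neq0$, where $\mathrm{He}_k$ is the normalized Hermite polynomial. In its \emph{normalized} version, only $(y,x/\|x\|_2)$ is observed.

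The conjecture of \cite[Appendix A.1]{JKMS} concerns a mixture of two such models with the same direction $w_*$, for $k$ a multiple of $10$. A sample comes with probability $d^{-k/5}$ from a model of exponent $2k/5$, and otherwise from a model of exponent $k$. The conjecture is that no algorithm learns this mixture with $O(d^{k/2})$ samples and $O(d^{4k/5})$ time.

\begin{corollary}\label{cor:conj}
\begin{itemize}
\item[(i)] Every normalized Gaussian SIM with generative exponent $k\geq3$ can be learned from $O(d^{k/2})$ samples in time $d^{k/2+a+a^2/(2k)+o(1)}$, where $a=\lceil k/4\rceil$.
\item[(ii)] For every multiple $k\geq20$ of $10$, the mixture above can be learned from $O(d^{k/2})$ samples in time $O(d^{4k/5-\delta})$ for some $\delta>0$.
\end{itemize}
\end{corollary}

For $k=10$ our exponent is $961/120$, just above $8$, so that one case is not covered.

\paragraph*{A trade-off for all classical algorithms.}
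With several hidden directions, the failure of the heuristic does not remove the trade-off. We use the following hypothesis.

\begin{assumption}\label{ass:parity}
There is $c>1/2$ such that, for all large $k$, no algorithm running in time $O(d^{ck})$ recovers with probability $2/3$ every $k$-sparse parity on $d$ uniform bits whose labels are flipped with probability $1/4$.
\end{assumption}

The algorithms of \cite{Val,KKK} have exponent at least $2k/3$, even if $\omega=2$. Say that an algorithm \emph{learns} a model if, for every choice of the hidden directions, it returns a unit vector with $\|P_W\hat w\|_2\geq1/2$ with probability at least $2/3$.

\begin{proposition}\label{prop:trade}
For each $k\geq3$ there is a spherical model of index $k$ that can be learned
\begin{itemize}
\item[(i)] from $O(d^{k/2})$ samples in polynomial time, and
\item[(ii)] from $O(d^{k/2+2})$ samples in time $O(d^{k/2+3})$.
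\end{itemize}
Under Assumption~\ref{ass:parity} and for large $k$, it cannot be learned from $o(d^{k/2+1})$ samples in time $O(d^{ck})$.
\end{proposition}

\paragraph*{Quantum algorithms.}
Now suppose that the samples are classical, but are stored in a memory that can be queried in superposition.

\begin{proposition}\label{prop:quantum}
In the setting of Theorem~\ref{thm:main}, a quantum algorithm attains the same guarantee in time $\widetilde O(\sm d^{7/2})$.
\end{proposition}

The exponent $7/2$ does not depend on $\ell$. A quantum learner can therefore work at the degree that needs the fewest samples, and pay only a fixed power of $d$ beyond reading them.

\section{Conclusion}

The query complexity of a spherical index model overestimates its runtime at every harmonic degree $\ell\geq3$, even for estimators held to the optimal sample size. Two questions remain.

\paragraph*{The right exponent.}
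A matrix product that answers $q$ queries still computes about $\sqrt q$ features of each sample. This suggests $\sqrt{\sM_\ell\sQ_\ell}$ as the limit of the present method. For $4\mid\ell$, Theorem~\ref{thm:main} attains it if $\omega(2,1,1)=3$. Any bound $d^{\gamma\ell+O(1)}$ for all multi-index models of constant signal strength would give the same bound for sparse parities, by the proof of Proposition~\ref{prop:trade}.

\paragraph*{One hidden direction.}
Proposition~\ref{prop:trade} uses $k$ hidden directions. We do not know whether a standard hypothesis forces time $d^{(1/2+\delta)k}$ for normalized single-index models.

\appendix

\section{Analysis of block unfolding}\label{app:stat}

Constants in this appendix depend only on $\ell$, $s$ and $\mu$. We allow any $1\leq I\leq\ell/2$ in the statistical analysis, since Proposition~\ref{prop:quantum} uses $I=1$. Put $n_1=d_0^I\leq n_2=d_0^{\ell-I}$.

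After the rotation in step 1, the hidden subspace is uniformly random. We still call it $W$. With probability $1-o(1)$,
\begin{equation}\label{eq:blocks}
\|\Pi_jw\|_2^2\geq\|w\|_2^2/(2\ell)\qquad\text{for all }w\in W\text{ and }j\leq\ell .
\end{equation}
We condition on such a rotation and write $E=\E S_1=\E S_2$.

\subsection{The signal}

\begin{lemma}\label{lem:signal}
The columns of $E$ lie in $L=\Pi_1W\otimes\cdots\otimes\Pi_IW$, and $\|E\|\geq c\,\beta_\ell(\cT)$.
\end{lemma}

\begin{proof}
Extend $f=\mathsf P_\ell\,\E[\cT(y)\mid z]$ to a homogeneous polynomial of degree $\ell$. It is invariant under the orthogonal maps that fix $W$ pointwise, so it is a polynomial in $P_Wz$ and $\|z\|_2^2$. Hence
\[
f(z)=\langle A,z^{\otimes\ell}\rangle+\|z\|_2^2\,q(z)
\]
with $A\in W^{\otimes\ell}$ symmetric and $q$ of degree $\ell-2$. On the sphere this gives $f=\mathsf P_\ell\langle A,z^{\otimes\ell}\rangle$, and therefore
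\[
\beta_\ell(\cT)\leq\|A\|_F\big(\E\|P_Wz\|_2^{2\ell}\big)^{1/2}\leq Cd^{-\ell/2}\|A\|_F .
\]

Let $i_1,\dots,i_\ell$ be distinct. The monomial $z_{i_1}\cdots z_{i_\ell}$ is harmonic. By sign symmetry it is orthogonal to every other monomial of degree $\ell$, and it does not occur in $\|z\|_2^2q(z)$. Thus
\[
\E[\cT(y)z_{i_1}\cdots z_{i_\ell}]=\E[f(z)z_{i_1}\cdots z_{i_\ell}]=\frac{\ell!\,A_{i_1\dots i_\ell}}{d(d+2)\cdots(d+2\ell-2)}.
\]
So $E$ is the unfolding of $(\Pi_1\otimes\cdots\otimes\Pi_\ell)A$, multiplied by a scalar of order $d^{-\ell/2}$. This proves the first claim. By \eqref{eq:blocks}, $\|E\|_F\geq c\,\beta_\ell(\cT)$. The second claim follows because $E$ has rank at most $s^I$.
\end{proof}

\subsection{The noise}

We use the following case of \cite[Theorem 1]{Tik}. Let $X_1,\dots,X_m$ be i.i.d., centered and isotropic in $\R^n$, with $m\geq2n$ and $\E\langle X_1,\theta\rangle^8\leq K$ for all unit $\theta$. Then, with probability at least $1-1/n$,
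\begin{equation}\label{eq:tik}
\Big\|\frac1m\sum_iX_iX_i^\top-\mathrm{Id}\Big\|\leq C_K\Big(\sqrt{\frac nm}+\frac{\max_i\|X_i\|_2^2}{m}\Big).
\end{equation}

\begin{lemma}\label{lem:cov}
Let $(\phi_i,\psi_i)_{i\leq m}$ be i.i.d.\ pairs of vectors of dimension at most $N$, with $m\geq4N$. Suppose that the projections of $\phi_1$ and $\psi_1$ on unit vectors have eighth moments at most $K$. Then, with probability $1-o(1)$ as $N\to\infty$,
\[
\Big\|\frac1m\sum_i\phi_i\psi_i^\top-\E\phi_1\psi_1^\top\Big\|\leq C_K\Big(\sqrt{\frac Nm}+\frac{\max_i(\|\phi_i\|_2^2+\|\psi_i\|_2^2)}m\Big).
\]
\end{lemma}

\begin{proof}
Let $\zeta_i\in\R^{2N}$ be $(\phi_i,\psi_i)$, padded with zeros and multiplied by an independent sign. Its covariance satisfies $\Sigma\preceq\kappa\,\mathrm{Id}$ with $\kappa=\kappa(K)\geq1$. It suffices to bound $\Delta=\|m^{-1}\sum_i\zeta_i\zeta_i^\top-\Sigma\|$.

Take independent $g_i\sim\mathsf N(0,\kappa\,\mathrm{Id}-\Sigma)$ and apply \eqref{eq:tik} to $X_i=(\zeta_i+g_i)/\sqrt\kappa$. The standard norm bounds for Gaussian matrices, applied conditionally on the $\zeta_i$, give with probability $1-o(1)$
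\[
\Big\|\frac1m\sum_ig_ig_i^\top-\E g_1g_1^\top\Big\|\leq C\sqrt{\frac Nm},\qquad
\Big\|\frac1m\sum_i\zeta_ig_i^\top\Big\|\leq C\sqrt{\frac{(\kappa+\Delta)N}m},
\]
and $\max_i\|g_i\|_2^2\leq C(N+\log m)\leq C'\sqrt{Nm}$. Hence
\[
\Delta\leq C\Big(\sqrt{N/m}+\max_i\|\zeta_i\|_2^2/m+\sqrt{\Delta N/m}\Big).
\]
The last term contributes at most $\Delta/2+C''N/m$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:noise}
If $4d^{\ell/2}\leq m\leq d^{\mu+1}$, then with probability $1-o(1)$,
\[
\|M-EE^\top\|\leq C\Big(\|E\|\sqrt{\frac{d^{\ell/2}}m}+\frac{d^{\ell/2}}m\Big).
\]
\end{lemma}

\begin{proof}
The coordinates of $u(z)$ are orthogonal in $L^2$ and have second moments at most $1$, and the same holds for $v(z)$. A polynomial $f$ of degree at most $\ell$ on the sphere satisfies $\|f\|_{L^q}\leq C_{q}\|f\|_{L^2}$ \cite{Bec}. So all projections of $u$, $\cT u$ and $v$ on unit vectors have bounded moments of every fixed order. Also, $\|u\|_2^2\leq Cn_1$ and $\|v\|_2^2\leq Cn_2$ always.

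\emph{Step 1: a fixed multiplier.} Let $B$ be a fixed $n_1\times n_2$ matrix. We claim that, with probability $1-o(1)$ uniformly in $B$,
\begin{equation}\label{eq:mult}
\|(S_t-E)B^\top\|\leq C\|B\|\sqrt{n_1/m}.
\end{equation}
Assume $\|B\|=1$ and apply Lemma~\ref{lem:cov} with $\phi=\cT u$, $\psi=Bv$ and $N=n_1$. It remains to show that $\max_i\|Bv(z_i)\|_2^2\leq C\sqrt{n_1m}$. This is immediate if $I=\ell/2$. Otherwise $m\geq n_1\sqrt d$. The rows of $B$ have norm at most $1$, so $\|Bv\|_2^2$ has $L^q$ norm at most $C_qn_1$. By Markov's inequality with $q>4(\mu+1)$ and a union bound, the maximum is at most $n_1d^{1/4}\leq\sqrt{n_1m}$ with probability $1-o(1)$.

\emph{Step 2: the norm of $S_2$.} We claim that $\|S_2\|\leq\|E\|+C\sqrt{n_2/m}$ with probability $1-o(1)$. For $m\geq4n_2$ this is Lemma~\ref{lem:cov} with $N=n_2$. Suppose $m<4n_2$, and write $u_i=u(z_i)$, $v_i=v(z_i)$. Lemma~\ref{lem:cov} gives $\|\sum_iu_iu_i^\top\|\leq Cm$. It also gives $\|\sum_iv_iv_i^\top\|\leq Cn_2$, since adding independent samples until there are $4n_2$ can only increase this norm. By Cauchy--Schwarz, $\|S_2\|\leq C\sqrt{n_2/m}$.

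\emph{Step 3: conclusion.} Write
\[
M-EE^\top=(S_1-E)S_2^\top+E(S_2-E)^\top .
\]
Apply \eqref{eq:mult} with $B=S_2$, which is independent of $S_1$, and then with $B=E$. The result is $C(\|E\|\sqrt{n_1/m}+\sqrt{n_1n_2}/m)$. Finally, $n_1\leq\sqrt{n_1n_2}\leq d^{\ell/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:pow}
Let $B\neq0$ have $n$ rows, and let $L$ be a subspace with $\|P_{L^\perp}B\|\leq\eta\|B\|$. Then $\|P_{L^\perp}\mathsf{Pow}(B)\|_2\leq2\eta$ with probability $1-O(n^{-1/2})$.
\end{lemma}

\begin{proof}
Consider the sequence $g,B^\top g,BB^\top g,\dots$. By Cauchy--Schwarz, the ratios of consecutive norms are nondecreasing. With probability $1-O(n^{-1/2})$, the component of $g$ on a top left singular vector has size at least $\|g\|_2/n$. The product of the $2t$ ratios is then at least $\|B\|^{2t}/n$, so the last ratio is at least $\|B\|/2$. Thus $\mathsf{Pow}(B)=Bh$ with $\|h\|_2\leq2/\|B\|$.
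\end{proof}

\paragraph*{One run.}
Let $\eta=1/(32\sqrt s)$. If $m$ is a large enough multiple of $d^{\ell/2}/\beta_\ell(\cT)^2$, Lemmas~\ref{lem:signal} and~\ref{lem:noise} give, with probability $1-o(1)$,
\begin{equation}\label{eq:close}
\|M-EE^\top\|\leq\eta\|E\|^2 .
\end{equation}
Then $\|P_{L^\perp}M\|\leq2\eta\|M\|$, so $\mathsf{Pow}(M)$ is within $4\eta$ of $L$ by Lemma~\ref{lem:pow}. With $L_1=\Pi_1W$, it follows that $\|P_{L_1^\perp}H\|_F\leq4\eta$. Since $\|H\|_F=1$ and $\dim L_1=s$, we also have $\|H\|\geq\|P_{L_1}H\|\geq1/(2\sqrt s)$. By Lemma~\ref{lem:pow} again, $\mathsf{Pow}(H)$ is within $16\sqrt s\,\eta=1/2$ of $L_1$. Using \eqref{eq:blocks} and rotating back, the output $h$ of the run satisfies
\[
\|P_Wh\|_2^2\geq\frac34\cdot\frac1{2\ell}\geq\frac1{3\ell}.
\]

\paragraph*{Combining the runs.}
Because $O$ is Haar distributed, the law of each $h_r$ is invariant under the orthogonal maps that fix $W$ pointwise. The vectors $P_{W^\perp}h_r$ therefore have independent uniform directions, and their pairwise inner products tend to $0$ in probability. With probability $1-o(1)$, the matrix $B=[h_1,\dots,h_R]$ satisfies
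\[
\|P_{W^\perp}B\|\leq2,\qquad\|B\|^2\geq\|P_WB\|_F^2/s\geq R/(3\ell s).
\]
Lemma~\ref{lem:pow} gives $\|P_{W^\perp}\hat w\|_2\leq4\sqrt{3\ell s/R}$. This is at most $\eps$ for a large constant $R$, which proves the statistical claim.

\paragraph*{Runtime.}
Let $I=\lfloor\ell/2\rfloor$, so that $v$ has $a+b$ factors, with $a\geq b\geq1$. For one batch, let $U$ and $V$ have rows $u(z_i)$ and $v(z_i)$. Then $S_t=m^{-1}U^\top\mathrm{diag}(\cT(y_i))V$. Computing $\mathsf{Pow}(M)$ takes $O(\log d)$ products of $U$, $V$ or their transposes with a vector.

Write $v(z_i)=\alpha_i\otimes\gamma_i$, where $\alpha_i$ collects the first $a$ factors and $\gamma_i$ the other $b$. Form the matrices $A$ and $\Gamma$ with rows $\alpha_i$ and $\gamma_i$, at cost $O(md^a)$. Identify vectors in $\R^{n_2}$ with $d_0^a\times d_0^b$ matrices. For such a matrix $F$, and for $\theta\in\R^m$,
\[
(VF)_i=\big\langle(AF)_{i,\cdot}\,,\gamma_i\big\rangle,\qquad V^\top\theta=A^\top\big(\mathrm{diag}(\theta)\,\Gamma\big).
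\]
Each formula requires one matrix product with dimensions $m$, $d_0^a$, $d_0^b$ in some order, and $O(md^b)$ further operations. The same applies to $U$, whose rows have no more factors than those of $V$. The total is $d^{\omega(\mu,a,b)+o(1)}$.

The matrix $O$ is obtained from the QR decomposition of a Gaussian matrix, in $d^{\omega(1,1,1)+o(1)}$ operations \cite{DDH}. Applying it to the data costs $d^{\omega(\mu,1,1)+o(1)}$. The remaining steps cost $\widetilde O(d^I+d^2)$. All of these are within the first bound of the theorem. The second bound follows from $b\leq a$ and Proposition~\ref{prop:mm}. \qed

\section{Rectangular matrix multiplication}\label{app:mm}

We prove Proposition~\ref{prop:mm}. Sections~\ref{app:shared} and~\ref{app:poly} follow \cite{OAI}.

A \emph{tensor} is a trilinear form on a product $X\times Y\times Z$ of finite-dimensional complex spaces, called its legs. A \emph{restriction} is a linear substitution in each leg. We also use the following \emph{degenerations}: give the variables integer weights so that every term has nonnegative total weight, and keep the terms of weight zero.

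A \emph{character} is a nonnegative function $\lambda$ on tensors that is additive under direct sums, multiplicative under tensor products, nonincreasing under restrictions, and equal to $1$ on the form $xyz$. In particular $1\leq\lambda(T)\leq\mathrm{rank}(T)$ for $T\neq0$. We use two theorems of Strassen~\cite{Str}. Characters do not increase under degenerations, and
\begin{equation}\label{eq:dual}
\lim_{n\to\infty}\mathrm{rank}(T^{\otimes n})^{1/n}=\max_\lambda\lambda(T).
\end{equation}

Let $D_X(n)=x\sum_{i\leq n}y_iz_i$, and define $D_Y(n)$ and $D_Z(n)$ by permuting the legs. The map $n\mapsto\lambda(D_X(n))$ is multiplicative and nondecreasing, so it equals $n^{p_X}$ for some $p_X\in[0,1]$. Define $p_Y$ and $p_Z$ in the same way. Matrix multiplication with dimensions $n_1,n_2,n_3$ is the tensor $D_X(n_1)\otimes D_Y(n_2)\otimes D_Z(n_3)$. For $n_i=2^{e_i}$ with integers $e_i\geq1$, the left side of \eqref{eq:dual} is $2^{\omega(e_1,e_2,e_3)}$ \cite{LR,BCS}. Thus
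\begin{equation}\label{eq:omega}
\omega(e_1,e_2,e_3)=\max_\lambda\,(e_1p_X+e_2p_Y+e_3p_Z).
\end{equation}

\subsection{Tensors that share a leg}\label{app:shared}

Fix a character with $p=p_X>0$, and put $\Phi(T)=\lambda(T)^{1/p}$. We may view $T$ as a bilinear map $X\times Y\to Z^*$.

\begin{lemma}\label{lem:super}
Suppose that $T(X,Y_0)\subseteq Z_0$ for subspaces $Y_0\subseteq Y$ and $Z_0\subseteq Z^*$. Let $T_0:X\times Y_0\to Z_0$ and $T_1:X\times Y/Y_0\to Z^*/Z_0$ be the induced maps. Then $\Phi(T)\geq\Phi(T_0)+\Phi(T_1)$.
\end{lemma}

\begin{proof}
First let $S=\sum_{h=1}^NS_h(x,y_h,z_h)$, where the summands share the vector of variables $x$ and the vectors $y_h,z_h$ are disjoint. Take the direct sum of $3N$ copies of $S$, indexed by $r$, and let $\zeta$ be a primitive $3N$-th root of unity. In copy $r$ substitute
\[
x\mapsto\sum_{g=1}^N\zeta^{2rg}x_g,\qquad
y_h\mapsto\sum_{i=1}^N\zeta^{r(i-h)}y_{h,i},\qquad
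z_h\mapsto\frac1{3N}\sum_{j=1}^N\zeta^{-r(j+h)}z_{h,j}.
\]
Since $|i-j+2(g-h)|<3N$, the sum over $r$ leaves exactly the terms $S_h(x_g,y_{h,i},z_{h,j})$ with $i-j+2(g-h)=0$. Give $x_g$, $y_{h,i}$ and $z_{h,j}$ the weights $g^2$, $hi-h^2$ and $-hj$. Each remaining term has weight $(g-h)^2$. The terms of weight zero have $g=h$ and $i=j$, and they form the direct sum $\bigoplus_hS_h\otimes D_X(N)$. Hence
\begin{equation}\label{eq:sep}
3N\lambda(S)\geq N^{p}\sum_h\lambda(S_h).
\end{equation}

Now choose complements $Y_1$ of $Y_0$ and $Z_1$ of $Z_0$. Give the variables of $Y_1$ weight $1$, those of $Z_1$ weight $-1$, and all others weight $0$. This degenerates $T$ to $T_0+T_1$, where the two summands share only their $X$-variables. The $n$-th power of this sum restricts to a sum of $N=\binom nj$ tensors that share only their $X$-variables, each with value $\lambda(T_0)^j\lambda(T_1)^{n-j}$. By \eqref{eq:sep},
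\[
3^{1/p}\,\Phi(T)^n\geq\binom nj\Phi(T_0)^j\Phi(T_1)^{n-j}.
\]
Sum over $j$, take $n$-th roots, and let $n\to\infty$.
\end{proof}

\subsection{Polynomial multiplication}\label{app:poly}

In the rest of this appendix $a,b,c$ are arbitrary positive integers. Let $\cP_a$ be the space of polynomials in $t$ of degree less than $a$. Let $F_Z(a,b)$ be the value of $\lambda$ on the product $\cP_a\times\cP_b\to\cP_{a+b-1}$, with inputs on the legs $X,Y$ and output on $Z$. Likewise, $F_Y(a,c)$ has inputs on $X,Z$, and $F_X(b,c)$ has inputs on $Y,Z$. These functions are nondecreasing. Evaluation and interpolation give $1\leq F_Z(a,b)\leq a+b-1$, and similarly for the other two.

\begin{lemma}\label{lem:poly}
With $r=\big(F_Y(a,c)/F_Z(a,b)\big)^{1/p_X}$,
\[
\frac{1+r}{a+b+c-1}\;\leq\;\Big(\frac{F_Z(a,b+1)}{F_Z(a,b)}\Big)^{1/p_X}-1\;\leq\;\frac1b .
\]
\end{lemma}

\begin{proof}
Fix $a$. Put $G(b)=F_Z(a,b)^{1/p_X}$, $G(0)=0$ and $\widetilde G(c)=F_Y(a,c)^{1/p_X}$.

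Multiplication $\cP_a\times\cP_b^2\to\cP_{a+b-1}^2$ is the tensor product of polynomial multiplication with $D_X(2)$, so its $\Phi$-value is $2G(b)$. The map $(f,g)\mapsto f+tg$ sends $\cP_b^2$ onto $\cP_{b+1}$, and its kernel is $\{(tf,-f):f\in\cP_{b-1}\}$. The same holds on the output space, and these maps commute with multiplication by $\cP_a$. Lemma~\ref{lem:super}, applied to the two kernels, gives $2G(b)\geq G(b-1)+G(b+1)$. So $G$ is concave. Together with $G(0)=0$, this proves the upper bound.

Next let $n=2b+a+c-1$, and consider $\cP_a\times\cP_n\to\cP_{a+n-1}$. Let $Y_0$ be spanned by the lowest $b$ and the highest $b$ monomials of $\cP_n$. Let $Z_0$ be spanned by the lowest $a+b-1$ and the highest $a+b-1$ monomials of the output. Then $T_0$ consists of two copies of the product $\cP_a\times\cP_b\to\cP_{a+b-1}$ with the same first input, so $\Phi(T_0)=2G(b)$.

The quotient $T_1$ has $a+c-1$ input monomials and $c$ output monomials. Numbering each set from $0$, it is
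\[
\sum_{i<a}\ \sum_{j<c}x_{a-1-i}\,y_{i+j}\,z_j .
\]
This is polynomial multiplication with output on $Y$, so $\Phi(T_1)=\widetilde G(c)$. Lemma~\ref{lem:super} and concavity now give
\[
G(b+1)-G(b)\geq\frac{G(n)-G(b)}{n-b}\geq\frac{G(b)+\widetilde G(c)}{a+b+c-1}.
\]
Dividing by $G(b)$ proves the lower bound.
\end{proof}

Permuting the legs turns a character into a character, so the lemma holds in all six orientations.

\subsection{Proof of Proposition~\ref{prop:mm}}

We show that for every character and all positive integers $x,y,z$, with $\sigma=x+y+z$,
\begin{equation}\label{eq:key}
4\,(yz\,p_X+xz\,p_Y+xy\,p_Z)\leq\sigma^2 .
\end{equation}
If $p_X=0$, the left side is at most $4x(y+z)\leq\sigma^2$. By symmetry we may assume that $p_X,p_Y,p_Z>0$. Define
\[
f_X(n)=F_X(ny,nz),\qquad f_Y(n)=F_Y(nx,nz),\qquad f_Z(n)=F_Z(nx,ny),
\]
and $\Psi(n)=x\log f_X(n)+y\log f_Y(n)+z\log f_Z(n)$. Then $0\leq\Psi(n)\leq\sigma\log(\sigma n)$.

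Pass from $n$ to $n+1$ by raising the arguments one unit at a time. By Lemma~\ref{lem:poly}, each unit step changes the function concerned by a factor $1+O(1/n)$. Put $r_n=(f_Y(n)/f_Z(n))^{1/p_X}$. Comparing the two bounds of the lemma shows that $r_n$ and $1/r_n$ are bounded. At the intermediate arguments, the ratio $r$ in the lemma is therefore $r_n+O(1/n)$.

It follows that the $y$ steps in the second argument of $F_Z$ raise $\log F_Z$ by at least
\[
\frac{y\,p_X(1+r_n)}{\sigma n}-O(n^{-2}).
\]
Exchanging $Y$ and $Z$, the $z$ steps in the second argument of $F_Y$ raise $\log F_Y$ by at least
\[
\frac{z\,p_X(1+1/r_n)}{\sigma n}-O(n^{-2}).
\]
These increments enter $\Psi$ with weights $z$ and $y$. Since $r_n+1/r_n\geq2$, they contribute at least $4yz\,p_X/(\sigma n)-O(n^{-2})$. The remaining four groups of steps pair up in the same way for the legs $Y$ and $Z$. Hence
\[
\Psi(n+1)-\Psi(n)\geq\frac{4\,(yz\,p_X+xz\,p_Y+xy\,p_Z)}{\sigma n}-O(n^{-2}).
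\]
Summing over $n$ and comparing with $\Psi(n)\leq\sigma\log(\sigma n)$ proves \eqref{eq:key}.

For integers $e_1,e_2,e_3$, take $(x,y,z)=(e_2e_3,e_1e_3,e_1e_2)$ in \eqref{eq:key} and use \eqref{eq:omega}. Homogeneity and continuity give the general case. \qed

\section{Proofs of the consequences}

\paragraph*{Proof of Corollary~\ref{cor:below}.}
We have $\sQ_\ell=\sM_\ell\,d^{\ell/2}$ and $\mu\geq\ell/2$. In Theorem~\ref{thm:main}, the exponent of the cost per sample is at most $a+a^2/(2\ell)$. For $\ell=3,4,5$ this equals $7/6$, $9/8$ and $12/5$. For $\ell\geq6$ we have $a\leq3\ell/8$, so it is at most $57\ell/128$. In every case it is at most $\ell/2-1/10$. The last claim follows on setting $a=\ell/4$. \qed

\paragraph*{Proof of Corollary~\ref{cor:conj}.}
Since $\E[\mathrm{He}_k(G)\mid y]\neq0$, some indicator $\cT(y)=\mathbf 1\{y\leq t\}$ has $\E[\cT(y)\mathrm{He}_k(G)]\neq0$. As $d\to\infty$, the polynomial $Q_k(\cdot/\sqrt d)$ converges coefficientwise to $\mathrm{He}_k$, and $\sqrt d\langle w_*,z\rangle-G\to0$ in every $L^q$. So $Q_k(\langle w_*,z\rangle)-\mathrm{He}_k(G)\to0$ in $L^2$, and $\beta_k(\cT)=\Omega(1)$. Part (i) is Theorem~\ref{thm:main} with $\ell=k$ and $\mu=k/2$.

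For (ii), use the transformation of the component with exponent $k$. The other component changes $\beta_k(\cT)$ by $O(d^{-k/5})$, so Theorem~\ref{thm:main} applies with the same parameters. If $4$ divides $k$, the runtime exponent is at most $25k/32<4k/5$. Otherwise $p=k/2\geq15$ is odd, and Proposition~\ref{prop:mm} gives
\[
\omega\Big(p,\frac{p+1}2,\frac{p-1}2\Big)\leq\frac{(5p^2-1)^2}{16p(p^2-1)}<\frac{8p}5=\frac{4k}5 .
\]
The strict inequality is equivalent to $3p^4>78p^2+5$, which holds for $p\geq6$. \qed

\paragraph*{Proof of Proposition~\ref{prop:trade}.}
Let $w_1,\dots,w_k$ be orthonormal. The label consists of two signs $y_1,y_2$, independent given $z$, with
\[
\E[y_1\mid z]=\frac12\prod_{j\leq k}\mathrm{sign}\langle w_j,z\rangle,\qquad
\E[y_2\mid z]=\theta\,\mathrm{sign}\langle w_1,z\rangle,\qquad\theta^2=d^{-k/2-1}.
\]
The harmonic $\prod_j\sqrt d\langle w_j,z\rangle$ has degree $k$, norm at most $1$, and correlation $\Omega(1)$ with $y_1$. So Theorem~\ref{thm:main} gives (i). The average of $y_2z$ over $m$ samples has mean $\Theta(\theta/\sqrt d)\,w_1$ and mean squared error at most $1/m$. Taking $m=Cd/\theta^2$ gives (ii).

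Suppose that an algorithm learns the model from $m=o(d^{k/2+1})$ samples in time $O(d^{ck})$. Given a noisy parity sample $(\chi,y_1)$ with $\chi\in\{\pm1\}^d$, draw a standard Gaussian vector $g$, set $z_i=\chi_i|g_i|/\|g\|_2$, and let $y_2$ be an independent fair sign. The pair $(y_1,z)$ has exactly the required law, with the $w_j$ equal to the relevant coordinate vectors. Using a fair sign for $y_2$ changes the law of $m$ samples by $O(m\theta^2)=o(1)$ in Kullback--Leibler divergence. So the algorithm succeeds on these samples with probability at least $1/2$.

On success, some relevant coordinate has $|\hat w_i|\geq1/(2\sqrt k)$. At most $4k$ coordinates are this large. Permute the coordinates at random before running the algorithm. By symmetry, each relevant coordinate then appears in this short list with probability at least $1/(2k)$. After $O(k\log k)$ independent repetitions, the union of the lists contains the whole parity with probability at least $0.9$. We test all its $k$-subsets on fresh samples. The total time is $O(d^{ck}+d^{k/2+2})$, which is $O(d^{ck})$ for large $k$. This contradicts Assumption~\ref{ass:parity}. \qed

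\paragraph*{Proof of Proposition~\ref{prop:quantum}.}
Run block unfolding with $I=1$. Marking the second batch with tildes, the matrix in \eqref{eq:M} is the $d_0\times d_0$ matrix
\[
M=\frac1{m^2}\sum_{i,j}\cT(y_i)\cT(\tilde y_j)\Big(\prod_{t=2}^{\ell}\langle z_i^{(t)},\tilde z_j^{(t)}\rangle\Big)\,z_i^{(1)}\big(\tilde z_j^{(1)}\big)^\top .
\]
By concentration on the sphere and a union bound, with probability $1-o(1)$ all these inner products are $O(\sqrt{d\log d})$, and all coordinates of $z_i^{(1)}$ and $\tilde z_j^{(1)}$ are $O(\sqrt{\log d})$. Each entry of $M$ is then an average of numbers bounded by $K=\widetilde O(d^{(\ell-1)/2})$. Each such number can be computed from the stored samples in time $\widetilde O(d)$.

Amplitude estimation~\cite{BHMT} finds such an average to additive error $\tau$, with failure probability $d^{-3}$, from $\widetilde O(K/\tau)$ evaluations. Take $\tau=d^{\ell/2-1}/m$. All entries together cost $\widetilde O(d^2\cdot m\sqrt d\cdot d)=\widetilde O(md^{7/2})$. The resulting error in operator norm is at most $d^{\ell/2}/m$, so the bound of Lemma~\ref{lem:noise} holds for the estimated matrix. The rest of the proof of Theorem~\ref{thm:main} uses only \eqref{eq:close} and the invariance of each run, and applies unchanged. The classical steps cost $\widetilde O(md^2)$. \qed

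\end{document}
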